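# Lock-Free Queues from Fetch&Add and Swap Need Exponentially Wide Trackers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jayanti, Jayanti, Yavuz and Hernandez prove linearizability by tracking a set of atomic configurations alongside a run. One configuration suffices exactly when the implementation is strongly linearizable. We ask how many are needed otherwise, and call the least number the *width* of the implementation. Consider FIFO queues built from read, write, swap and commuting read-modify-write primitives such as fetch&add. Lock-freedom was known to rule out width 1 for three or more processes. We prove that every deterministic, lock-free, linearizable $n$-process queue from these primitives has width at least $2^{n/132-3}$. We also construct one of width at most $2^{n-1}$, so the optimal width is $2^{\Theta(n)}$. The Herlihy-Wing queue has infinite width even for two processes. The lower bound combines the connectivity of asynchronous executions with Morse theory.

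## 1 Introduction

A proof of linearizability that follows a run forward in time cannot always tell which order the operations will turn out to have. The *tracking technique* of Jayanti, Jayanti, Yavuz and Hernandez [12] handles this by keeping several candidates. A *tracker* maintains a set $\mathcal M$ of configurations of the atomic object and discards candidates as the run refutes them. An implementation is linearizable if and only if some tracker keeps $\mathcal M\neq\varnothing$. It is strongly linearizable if and only if some tracker keeps $|\mathcal M|=1$.

These two invariants are the ends of a scale. We define the *width* of an implementation as the least $w$ for which some tracker keeps $1\le|\mathcal M|\le w$.

### 1.1 Understanding the Problem

The running example of [12] is the Herlihy-Wing queue [11], which uses fetch&increment and swap. Its tracker branches over subsets and permutations of pending enqueues. Some branching is necessary, since no lock-free queue from these primitives is strongly linearizable for three or more processes [1]. That result leaves open whether a better queue could be tracked with two configurations, or with $n$.

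The known impossibility arguments show that the front element of the queue can remain undecided. Before the first dequeue there are at most $n$ candidates for the front element, so counting them cannot give more than a linear bound. For a larger bound we must show that many decisions stay open together, however the algorithm tries to correlate them.

### 1.2 Our Work

Call a base object *standard* if it supports read, write, swap and one family of commuting read-modify-write primitives. We determine the optimal width of a lock-free queue from standard objects, up to a constant factor in the exponent. Throughout, implementations are deterministic.

#### 1.2.1 Our Contributions

1. We prove a lower bound that allows unbounded memory and arbitrary auxiliary variables in the tracker:

   > **Every lock-free linearizable $n$-process queue from standard objects has width at least $2^{n/132-3}$.**

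   With $n_E\ge4$ enqueuers and $n_D\ge 9$ other processes that dequeue, the width is at least $(n_E/16n_D)^{\lfloor (n_D-5)/4\rfloor}$.

2. We show that this uncertainty is visible to clients. For large $n$, every such queue has a run after which it already holds at least $h=\Theta(n)$ values, and yet the scheduler can decide independently, for each of $\Omega(n)$ values, whether it is among the first $h$ dequeued.

3. We match the lower bound up to the constant in the exponent:

   > **There is a lock-free linearizable $n$-process queue from fetch&increment, swap and registers whose width is at most $2^{n-1}$.**

   The Herlihy-Wing queue, in contrast, has infinite width for every $n\ge2$.

Width counts configurations. It does not measure the length of a proof, because a short invariant can describe a large set.

## 2 Related Work

Reasoning with sets of possible linearizations goes back to Herlihy and Wing [11]. Strong linearizability is due to Golab, Higham and Woelfel [6], and Attiya and Enea related it to forward simulation [3]. Decisive linearizability [4] and the simulation lattice of Wang et al. [19] classify implementations that are not strongly linearizable, without counting their candidate linearizations.

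The closest results are those of Attiya, Castañeda and Enea. In our terms, they prove that a lock-free queue from test&set, swap and fetch&add has width at least 2 when $n\ge3$ [1]. For $n\ge4$ they extend this to all interfering primitives, atomic stacks and $(n-2)$-window registers [2]. We raise the bound from 2 to $2^{\Omega(n)}$ for standard objects, though not for that whole larger class. Dhulipala, Kripner and Žužić [5] recently built a wait-free queue from registers and test&set, and our lower bound applies to it. They also show that any lock-free queue from registers, test&set, swap and fetch&increment can leave its front element undecided forever. We know of no earlier lower bound on the width that grows with $n$ for this class of queues.

Our proof borrows from two literatures. Lemma 4.6 adapts the Mayer–Vietoris arguments of Herlihy and Shavit [10] and Herlihy and Rajsbaum [8], and our use of chain maps follows [9]. Lemma 4.7 is an instance of the Morse theory of $p$-convex domains, due to Sha and Wu [17], applied to a smoothed version of the Riesz kernels studied by Harvey and Lawson [7]. The new step combines the two. Concurrency supplies connectivity in low dimensions, and a small width would supply it in all higher dimensions.

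## 3 Model and Definitions

We use the model of [12], with a set $\Pi$ of $n$ asynchronous processes. We fix the initial configuration and take procedures to be deterministic. A *step* is an invocation, a return, or an intermediate step. Only intermediate steps access base objects, and each applies at most one primitive to one object.

### 3.1 Base Objects and Queues

**Definition 3.1 (standard object).** A base object is *standard* if each of its primitives is a read, a write, a swap, or a member of a fixed family of pairwise commuting functions. Applying a function $g$ in state $v$ returns $v$ and installs $g(v)$.

Examples of such families are fetch&add, fetch&or, fetch&max and test&set. An implementation may use infinitely many objects of unbounded size, each with its own family.

The queue is initially empty. In the *total* queue, a Dequeue on the empty queue returns *empty*. In the *partial* queue of [11, 12], it is undefined. The following progress condition covers both.

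**Definition 3.2 (lock-freedom).** A run is *stocked* if, in every prefix, the number of Dequeue invocations is at most the number of Enqueue returns. A queue is *lock-free* if every infinite stocked run has infinitely many returns.

The usual condition asks this of all infinite runs. Our lower bound assumes only Definition 3.2, and the total queue that we construct satisfies the usual condition.

### 3.2 Trackers and Width

An *atomic configuration* consists of a queue state and a status for each process. A process is idle, or has an operation that is yet to linearize, or has an operation that has linearized with some response.

For a step $x$, an *$x$-successor* of an atomic configuration is obtained as follows. First perform $x$ if it is an invocation or a return. A return is allowed only if the operation has linearized with that response. Then linearize zero or more operations that are yet to linearize.

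**Definition 3.3 (tracker, width).** A *tracker* assigns a set $\mathcal M(R)$ of atomic configurations to each finite run $R$. The empty run is assigned just the initial atomic configuration, and each member of $\mathcal M(Rx)$ is an $x$-successor of a member of $\mathcal M(R)$. The *width* of an implementation is the least $w$ such that some tracker has $1\le|\mathcal M(R)|\le w$ for all $R$. It is infinite if there is no such $w$.

These are the partial trackers of [12], whose auxiliary variables can record the whole run. By the theorems of [12], finite width implies linearizability, and width 1 is equivalent to strong linearizability.

### 3.3 Outcomes

**Definition 3.4 (outcome).** A finite run $R$ is *$h$-ready* if no Dequeue has been invoked in it and at least $h$ Enqueues have returned. Consider an extension of $R$ in which exactly $h$ Dequeues are invoked and all of them return. The set of values that they return is an *$h$-outcome* of $R$.

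**Lemma 3.5.** *Let $\mathcal M$ be a tracker that is never empty, let $R$ be $h$-ready, and let $R'$ be a finite extension of $R$. There are a queue state $\sigma$ occurring in $\mathcal M(R)$, with $|\sigma|\ge h$, and a linearization of $R'$ in which, for each $t\le h$, the $t$-th Dequeue (if any) returns the $t$-th entry of $\sigma$. In particular, $R$ has at most $|\mathcal M(R)|$ different $h$-outcomes.*

*Proof.* Choose a member of $\mathcal M(R')$ and follow predecessors back to the initial configuration. This gives a linearization of $R'$ that passes through a member of $\mathcal M(R)$. At that point at least $h$ Enqueues and no Dequeues have linearized. Later Enqueues do not change the first $h$ values to be removed. ∎

## 4 Our Lower Bound for Queues

### 4.1 Main Theorem

**Theorem 4.1.** *Let $\alpha,h\ge1$ be integers and let $m=4\alpha+5$. Let $\mathcal O$ be a lock-free linearizable queue from standard objects, in which $4h$ processes may enqueue and $m$ other processes may dequeue. Then $\mathcal O$ has an $h$-ready run with at least*
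$$\left(\frac{h+4}{4m}\right)^{\alpha}$$
*different $h$-outcomes. Hence the width of $\mathcal O$ is at least this number.*

**Corollary 4.2.** *Every lock-free linearizable $n$-process queue from standard objects has width at least $2^{n/132-3}$. If it has $n_E\ge4$ enqueuers and $n_D\ge9$ other processes that dequeue, its width is at least $(n_E/16n_D)^{\lfloor (n_D-5)/4\rfloor}$.*

*Proof.* The first claim is trivial for $n\le396$. Otherwise take $\alpha=\lfloor(n-149)/132\rfloor$ and $h=8m-4$. Then $4h+m=132\alpha+149\le n$, and the bound is $2^\alpha\ge 2^{n/132-3}$. For the second claim take $h=\lfloor n_E/4\rfloor$ and $\alpha=\lfloor(n_D-5)/4\rfloor$. ∎

We prove Theorem 4.1 by viewing outcomes as 0/1 vectors. If every run had few outcomes, we could map a simplex to its own boundary, at the level of chains, while preserving its faces. The next three subsections prepare the construction.

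### 4.2 Making All Primitives Commute

Call an implementation *commutative* if all primitives on each base object are pairwise commuting functions. A read counts as the identity function.

**Lemma 4.3.** *For every implementation $\mathcal O$ from standard objects, there are a commutative implementation $\mathcal O'$ and a map from runs of $\mathcal O'$ to runs of $\mathcal O$. The map preserves prefixes, preserves the sequence of invocations and returns, and takes infinite runs to infinite runs.*

The proof is in Appendix A. If $\mathcal O$ is lock-free and linearizable, then so is $\mathcal O'$. Every $h$-outcome of a run of $\mathcal O'$ is an $h$-outcome of its image. It therefore suffices to prove Theorem 4.1 for commutative implementations.

### 4.3 Scenarios

Fix an integer $L\ge1$. A *schedule* is a word over $\Pi$ in which each letter occurs at most $L$ times. The $k$-th occurrence of $\pi$ is the *event* $(\pi,k)$. The *past* of an event is the set of events that precede it.

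**Definition 4.4 (scenario).** Let $s$ be a schedule, and let $\Lambda\subseteq\Pi$ be a set of *live* processes. An event of $s$ is *recorded* unless it is the last event of a process outside $\Lambda$. The *scenario* $[s,\Lambda]$ consists of $\Lambda$, the set of events of $s$, and the past of each recorded event. We write $Z\le[s,\Lambda]$ if $Z=[su,\Lambda']$ for some $\Lambda'\subseteq\Lambda$ and some word $u$ over $\Lambda$.

The order does not depend on the representative $s$. Indeed, an event of $s$ that is recorded in $[su,\Lambda']$ is already recorded in $[s,\Lambda]$, so $[s,\Lambda]=[s',\Lambda]$ implies $[su,\Lambda']=[s'u,\Lambda']$. It follows that the scenarios form a finite partially ordered set.

**Observation 4.5.** *If the processes run deterministic programs whose primitives all commute, then a scenario determines the action of each of its events. This includes the value of every return.*

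*Proof.* Induct along any representative. The action of an event is determined by the responses to the earlier events of the same process, and those events are recorded. The response to a recorded event is determined by the actions in its past, in whatever order they occurred. ∎

We identify a partially ordered set with its order complex, whose simplices are its totally ordered subsets. Homology has coefficients in $\mathbb Z/2$. A complex is empty exactly when its reduced homology $\tilde H_{-1}$ is nonzero.

For $G\subseteq\Pi$ and a scenario $Y$, let
$$K_G(Y)=\{Z\le Y:\text{ some process of }G\text{ has }L\text{ events in }Z\}.$$
This set is closed downward, and $Y'\le Y$ implies $K_G(Y')\subseteq K_G(Y)$.

**Lemma 4.6.** *If at least $2k+1$ processes of $G$ are live in $Y$, then $\tilde H_j(K_G(Y))=0$ for all $j<k$.*

The inductive proof is in Appendix B.

### 4.4 Neighborhoods of Finite Sets

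For a finite nonempty set $V\subset\mathbb R^d$, define
$$\Phi_V(y)=\sum_{v\in V}\bigl(1+|y-v|^2\bigr)^{-\alpha}.$$

**Lemma 4.7.** *Let $p=2\alpha+2$ and $\theta>0$. The set $U=\{y\in\mathbb R^d:\Phi_V(y)>\theta\}$ has $H_j(U)=0$ for all $j\ge p$.*

*Proof.* Let $F=-\Phi_V$, and let $S$ be a $p$-dimensional subspace. Write $z=y-v$, and let $z_S$ be its projection to $S$. The term $v$ contributes
$$2\alpha\,(1+|z|^2)^{-\alpha-1}\left(p-(2\alpha+2)\frac{|z_S|^2}{1+|z|^2}\right)>0$$
to the trace on $S$ of the Hessian of $F$. So at every point this Hessian has fewer than $p$ negative eigenvalues. (This is trivially true if $d<p$.)

Consider a singular $j$-cycle in $U$ with $j\ge p$. On its compact support, $F\le-\theta-4\delta$ for some $\delta>0$. By Sard's theorem there is a linear function $\ell$ such that $F+\ell$ has only nondegenerate critical points, and $|\ell|<\delta$ on the compact set $\{F\le-\theta\}$. Choose a regular value $t$ of $F+\ell$ in $(-\theta-3\delta,\,-\theta-\delta)$.

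The set $\{y\in U:F(y)+\ell(y)\le t\}$ is compact and contains the cycle. By Morse theory [13, §3], a compact regular sublevel set has the homotopy type of a cell complex with one cell for each critical point, of dimension equal to its index. Adding $\ell$ does not change the Hessian, so all these cells have dimension less than $p$. Hence the cycle is a boundary. ∎

### 4.5 Proof of the Main Theorem

Assume that $\mathcal O$ is commutative. Put $p=2\alpha+2$, so that $m=2p+1$, and put $N=2h$.

**The programs.** Let $E$ be the set of $4h$ enqueuers, split into $N$ pairs. Each enqueuer enqueues $h$ values and halts, and all these values are distinct. Let $A$ be the set of all these values. For $I\subseteq[N]$, let $E_I$ be the union of the pairs indexed by $I$, and let $A_I$ be the set of their values.

Let $D$ be the set of $m$ dequeuers. Each dequeuer repeatedly draws a ticket from a fetch&increment counter, initially 1, that belongs to the client. It performs a Dequeue if the ticket is at most $h$, and halts otherwise. The counter's primitives commute, so Observation 4.5 applies. Deleting the ticket steps leaves a run of $\mathcal O$.

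Call an execution *legal* if no dequeuer moves until some enqueuer has halted. Legal executions are stocked and contain boundedly many operations. By lock-freedom they are all finite, and by König's lemma their lengths are bounded. Choose $L$ larger than this bound, and let halted processes take idle steps. In a legal schedule, a process with $L$ events has then halted.

For a scenario $Z$, let $\mathrm{ret}(Z)$ be the set of values returned by Dequeues. It is well defined by Observation 4.5, and $Z'\le Z$ implies $\mathrm{ret}(Z)\subseteq\mathrm{ret}(Z')$. We identify subsets of $A$ with their indicator vectors in $\mathbb R^A$.

All chain maps below preserve augmentation. We build them one dimension at a time. A chain map extends over a $j$-simplex whenever the image of its boundary lies in a space with $\tilde H_{j-1}=0$.

**Step 1: the enqueuing phase.** Let $\Delta$ be the simplex with vertex set $[N]$. For nonempty $I\subseteq[N]$, let
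$$P_I=K_E([\varepsilon,E_I]),\qquad P=P_{[N]},$$
where $\varepsilon$ is the empty schedule. These complexes grow with $I$. Since $|E_I|=2|I|$, Lemma 4.6 gives $\tilde H_j(P_I)=0$ for $j<|I|-1$. Hence there is a chain map $\varphi$ from $\Delta$ to $P$ that takes each face $I$ to a chain in $P_I$.

**Step 2: outcomes and their neighborhoods.** Let $Y=[s,\Lambda]\in P$. No dequeuer occurs in $s$, and some enqueuer has halted. So the run of $s$ is $h$-ready, and every extension of $s$ is legal. Define $Y^+=[s,\Lambda\cup D]$ and
$$V(Y)=\{\mathrm{ret}(Z): Z\le Y^+\text{ and every dequeuer has }L\text{ events in }Z\}.$$
This is a nonempty set of $h$-outcomes of the run of $s$. By linearizability, each of its members is an $h$-element subset of $A$, and it is a subset of $A_I$ if $Y\in P_I$. If $Y'\le Y$, then $Y'^+\le Y^+$, and so $V(Y')\subseteq V(Y)$.

Let $w=\max_{Y\in P}|V(Y)|$. Suppose for a contradiction that $w<((h+4)/4m)^\alpha$. Then
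$$\theta:=w\,(1+h/4)^{-\alpha}<m^{-\alpha}.$$
Let $U(Y)$ be the set of all $y\in\mathbb R^A$ that are supported on $\bigcup V(Y)$ and satisfy $\Phi_{V(Y)}(y)>\theta$. These sets have four properties.

* **(U1)** If $Y'\le Y$, then $U(Y')\subseteq U(Y)$.
* **(U2)** $H_j(U(Y))=0$ for $j\ge p$. This is Lemma 4.7 in the coordinate subspace of $\bigcup V(Y)$.
* **(U3)** If $y$ is supported on some $v\in V(Y)$ and $|y-v|^2\le m-1$, then $y\in U(Y)$. The term $v$ alone contributes at least $m^{-\alpha}$.
* **(U4)** Every $y\in U(Y)$ has $|y-v|^2<h/4$ for some $v\in V(Y)$. Otherwise $\Phi_{V(Y)}(y)\le\theta$.

**Step 3: the dequeuing phase.** Extend $\mathrm{ret}$ affinely over simplices. We claim that it maps $K_D(Y^+)$ into $U(Y)$.

Let $Z_0>\dots>Z_j$ be a simplex of $K_D(Y^+)$, and write $Z_j=[su,\Lambda']$ with $u$ a word over $\Lambda\cup D$. Extend $su$ until every dequeuer has $L$ events. All dequeuers are live in $Y^+$, so this produces some $v\in V(Y)$ with
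$$\mathrm{ret}(Z_0)\subseteq\dots\subseteq\mathrm{ret}(Z_j)\subseteq v.$$
In $Z_0$ some dequeuer has halted, so the tickets $1,\dots,h$ have all been drawn. Each of the other $m-1$ dequeuers holds at most one of these tickets whose Dequeue has not returned. Thus $|v\setminus\mathrm{ret}(Z_0)|\le m-1$. Every point in the image of the simplex is therefore supported on $v$ and lies within squared distance $m-1$ of $v$. The claim follows from (U3).

We now build a chain map $\psi$ from $P$ to the singular chains of $\mathbb R^A$. It will take each simplex whose largest element is $Y$ to a chain in $U(Y)$.

*Dimensions at most $p$.* The complexes $K_D(Y^+)$ grow with $Y$, and all $2p+1$ dequeuers are live in $Y^+$. By Lemma 4.6, $\tilde H_j(K_D(Y^+))=0$ for $j<p$. So there is a chain map on the $p$-skeleton of $P$ that takes each simplex with largest element $Y$ into $K_D(Y^+)$. Let $\psi$ be its composition with $\mathrm{ret}$. By the claim, $\psi$ has the required property.

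*Dimensions $j>p$.* Consider a $j$-simplex with largest element $Y$. By induction and (U1), $\psi$ takes its boundary to a $(j-1)$-cycle in $U(Y)$. By (U2), this cycle bounds in $U(Y)$, so $\psi$ extends.

**Step 4: the contradiction.** Let $W=\bigcup_{Y\in P}U(Y)$. For $y\in W$ and $i\in[N]$, put
$$b_i(y)=\sum_{a\in A_{\{i\}}}\max(y_a-\tfrac12,\,0).$$
By (U4), there is an $h$-element set $v$ with $|y-v|^2<h/4$. Some coordinate of $y$ in $v$ must then exceed $\frac12$, so $b(y)\ne0$. Fewer than $h$ coordinates outside $v$ exceed $\frac12$. Hence fewer than $2h=N$ coordinates exceed $\frac12$ in all, and some $b_i(y)$ is zero.

It follows that $\rho(y)=b(y)/\sum_i b_i(y)$ is a continuous map from $W$ to the boundary sphere $\partial\Delta$. If $Y\in P_I$, then the points of $U(Y)$ are supported on $A_I$, so $\rho$ maps $U(Y)$ into the face $I$.

Let $\kappa=\rho\circ\psi\circ\varphi$. This is a chain map from $\Delta$ to the singular chains of $\partial\Delta$, and it takes each proper face to a chain inside that face. The usual inclusion $\iota$ of the simplicial chains of $\partial\Delta$ into its singular chains has the same property. Faces are contractible, so the acyclic carrier theorem [15, §13] shows that $\kappa$ and $\iota$ are chain homotopic on $\partial\Delta$.

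Thus $\kappa(\partial\Delta)$ represents the nonzero class of $\tilde H_{N-2}(\partial\Delta)$. But it is the boundary of $\kappa(\Delta)$, which is a chain in $\partial\Delta$. This contradiction shows that $w\ge((h+4)/4m)^\alpha$. Lemma 3.5 gives the bound on the width. ∎

### 4.6 Independent Decisions

**Corollary 4.8.** *There is a constant $c>0$ such that, for all large $n$, the following holds with some $h=\Theta(n)$. Every lock-free linearizable $n$-process queue from standard objects has an $h$-ready run $R$ and a set $J$ of at least $cn$ values such that every subset of $J$ is the intersection of $J$ with an $h$-outcome of $R$.*

*Proof.* Take $\alpha=\lfloor(n-149)/132\rfloor$ and $h=32\alpha+36$, as in Corollary 4.2. The proof above gives a run with at least $2^\alpha$ outcomes. By FIFO order, each outcome contains an initial segment of each enqueuer's values.

Call a value *early* if it is among the first $r$ values of its enqueuer. The early part of an outcome determines the outcome, except for how many further values come from the enqueuers that contribute $r$ early values. There are at most $q=\lfloor h/r\rfloor$ such enqueuers. So at most
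$$\binom{h+q}{q}\le(3(r+1))^{h/r}$$
outcomes share an early part. For a large enough constant $r$, this is at most $2^{\alpha/2}$.

We thus have at least $2^{\alpha/2}$ early parts, on a ground set of at most $4hr=O(\alpha)$ values. The Sauer–Shelah lemma [16] says that a family of more than $\sum_{i<d}\binom Mi$ subsets of an $M$-element set induces every subset of some $d$-element set. Here it applies with $d=\Omega(\alpha)$. ∎

## 5 A Queue of Bounded Width

### 5.1 The Herlihy-Wing Queue

In the Herlihy-Wing queue, an Enqueue reserves an array slot with fetch&increment and then writes its value there. A Dequeue scans the reserved slots from the first, swapping $\bot$ into each until it finds a value.

**Proposition 5.1.** *For $n\ge2$, the Herlihy-Wing queue has infinite width.*

*Proof.* Let $R$ be the run in which $\pi_1$ invokes Enqueue$(a)$ and reserves slot 1, and then $\pi_2$ enqueues $b_1,\dots,b_k$. All these values are distinct. For $0\le t<k$, extend $R$ by letting $\pi_2$ dequeue $t$ times, then letting $\pi_1$ finish, and then letting $\pi_2$ dequeue once more. The responses are $b_1,\dots,b_t,a$. By Lemma 3.5, every tracker that is never empty has a state in $\mathcal M(R)$ that begins with this sequence. Hence $|\mathcal M(R)|\ge k$, and $k$ was arbitrary. ∎

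### 5.2 The Implementation

The cause of Proposition 5.1 is that a delayed value can enter the order anywhere. In Figure 1, a delayed value either keeps its slot or is enqueued afresh. The race on a swap object between an enqueuer and a dequeuer comes from the infinite-array queue of Morrison and Afek [14]. We prevent livelock by letting dequeuers touch only slots that a successful enqueuer has *closed*.

```
Base objects: X is a fetch&increment counter, initially 1.
For i ≥ 1: Q[i] is a swap object, initially ⊥;
           Claim[i] is a swap object, initially false;
           Closed[i] is a register, initially false.

 1  procedure Enqueue(v)
 2      i ← F&Inc(X)
 3      if Swap(Q[i], v) ≠ ⊥ then goto 2
 4      for k = 1 to i do Closed[k] ← true      (one step per write)
 5      return ack

 6  procedure Dequeue();  j ← 1
 7      if Closed[j] = false then { x ← empty; goto 10 }
 8      if Swap(Claim[j], true) = true then { j ← j+1; goto 7 }
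 9      x ← Swap(Q[j], ⊤);  if x = ⊥ then { j ← j+1; goto 7 }
10      return x
```
*Figure 1: A total queue of bounded width. The symbols ⊥ and ⊤ are not queue values.*

**Theorem 5.2.** *The queue of Figure 1 has width at most $2^{n-1}$, and so is linearizable. Each of its infinite runs has infinitely many returns.*

Together with Corollary 4.2, this shows that the optimal width of a lock-free queue from standard objects is $2^{\Theta(n)}$.

### 5.3 The Tracker

*Proof of Theorem 5.2.* The *owner* of slot $i$ is the Enqueue that obtains $i$ on line 2, and the *value* of the slot is its owner's argument. The *claimant* of slot $i$ is the Dequeue that first sets Claim$[i]$. Only these two operations access $Q[i]$, once each. The slot is *filled* if the owner is first, *killed* if the claimant is first, and *undecided* until then.

Three facts follow from the code.

* The closed slots form an initial segment that does not extend beyond the largest filled slot. In particular, they all have owners.
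* The claimed slots form an initial segment of the closed slots.
* An operation moves on from a slot that it owns or has claimed to another slot only if the first slot is killed.

A *guess* for a run $R$ is a set $\gamma$ of closed slots that contains every closed filled slot and no killed slot. It defines an atomic configuration $C(R,\gamma)$ as follows.

* The queue state lists the values of the unclaimed slots of $\gamma$, in slot order.
* A pending Enqueue has linearized if and only if it owns a slot of $\gamma$.
* A pending Dequeue has linearized if and only if it has claimed a slot of $\gamma$ or has read false on line 7. Its response is the slot's value or *empty*, respectively.

Let $\mathcal M(R)$ be the set of all $C(R,\gamma)$. It is never empty.

**$\mathcal M$ is a tracker.** Let $\gamma'$ be a guess for $Rx$, and let $\gamma$ be its restriction to the slots closed in $R$. Then $\gamma$ is a guess for $R$. We check that $C(Rx,\gamma')$ is an $x$-successor of $C(R,\gamma)$.

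* *Case: $x$ first closes a slot $k\in\gamma'$.* The slot is not killed, and its owner cannot return before the slot is closed. So the owner is pending and yet to linearize. Slot $k$ is unclaimed and exceeds every other closed slot. We linearize the owner.
* *Case: $x$ claims a slot $j\in\gamma$.* This was the least unclaimed slot, so its value is at the front of the queue. The Dequeue is yet to linearize, since any slots it claimed earlier were killed. We linearize it.
* *Case: $x$ reads false from Closed$[j]$.* All slots below $j$ are claimed, and no other slot is closed. So the queue state is empty, and we linearize the Dequeue with response *empty*.
* *Case: $x$ is a return.* The operation has read false on line 7, or its slot is closed and filled and hence in $\gamma$. Either way it has linearized with the response that it returns.
* *Case: $x$ is any other step.* An invocation adds an operation that is yet to linearize. The remaining steps leave the configuration unchanged.

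**The size of $\mathcal M$.** There are $2^u$ guesses, where $u$ is the number of closed undecided slots. The owner of each such slot is poised to access it on line 3, so these slots belong to distinct processes. If $u>0$, consider the process that filled the largest filled slot. Any undecided slot of that process was reserved later, so it is larger and is not closed. Hence $u\le n-1$.

**Progress.** Suppose a run has finitely many returns. Then finitely many operations are invoked, so finitely many slots are filled and finitely many are closed. Every Dequeue therefore takes finitely many steps. Only closed slots are killed, so every Enqueue retries finitely often. The run is finite. ∎

For the partial queue, repeat line 7 instead of returning *empty*, and drop the third case from the tracker. The width bound is unchanged. No Dequeue finds the queue state empty in a stocked run, so the two versions have the same stocked runs, and the partial version is lock-free too.

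## 6 Conclusion and Remarks

For lock-free queues from standard objects, a careful design brings the width down from infinity to a function of $n$, and that function is necessarily exponential. Our proofs have not been machine-checked, and we have not optimized the constant 132.

Several questions remain open. We do not know whether a wait-free queue from standard objects can have finite width, or whether the bound in Corollary 4.2 is tight when there are few dequeuers. Our argument does not cover stacks, because Lemma 3.5 relies on later insertions leaving the first $h$ removals unchanged. It would also be interesting to see how the exponent changes when window registers are available.

## References

[1] H. Attiya, A. Castañeda, C. Enea. Strong linearizability using primitives with consensus number 2. PODC 2024. arXiv:2402.13618.

[2] H. Attiya, A. Castañeda, C. Enea. Impossibility results for strong linearizability: the difficulty of consistent refereeing. arXiv:2506.18401.

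[3] H. Attiya, C. Enea. Putting strong linearizability in context. DISC 2019.

[4] Y. Ben Shimon, O. Lahav, S. Shoham. Hyperproperty-preserving register specifications. DISC 2024.

[5] L. Dhulipala, M. Kripner, G. Žužić. The FIFO queue is in Common2. arXiv:2612.22825.

[6] W. Golab, L. Higham, P. Woelfel. Linearizable implementations do not suffice for randomized distributed computation. STOC 2011.

[7] F. R. Harvey, H. B. Lawson. $p$-convexity, $p$-plurisubharmonicity and the Levi problem. *Indiana Univ. Math. J.* 62, 2013.

[8] M. Herlihy, S. Rajsbaum. Set consensus using arbitrary objects. PODC 1994.

[9] M. Herlihy, S. Rajsbaum. Algebraic spans. *Math. Structures Comput. Sci.* 10, 2000.

[10] M. Herlihy, N. Shavit. The topological structure of asynchronous computability. *J. ACM* 46, 1999.

[11] M. Herlihy, J. Wing. Linearizability: a correctness condition for concurrent objects. *ACM TOPLAS* 12, 1990.

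[12] P. Jayanti, S. V. Jayanti, U. Y. Yavuz, L. Hernandez. A universal technique for machine-certified proofs of linearizable algorithms. arXiv:2302.00737.

[13] J. Milnor. *Morse Theory*. Princeton University Press, 1963.

[14] A. Morrison, Y. Afek. Fast concurrent queues for x86 processors. PPoPP 2013.

[15] J. Munkres. *Elements of Algebraic Topology*. Addison-Wesley, 1984.

[16] N. Sauer. On the density of families of sets. *J. Combin. Theory A* 13, 1972. Also S. Shelah, *Pacific J. Math.* 41, 1972.

[17] J.-P. Sha. $p$-convex Riemannian manifolds. *Invent. Math.* 83, 1986. Also H. Wu, Manifolds of partially positive curvature, *Indiana Univ. Math. J.* 36, 1987.

[18] P. Vitányi, B. Awerbuch. Atomic shared register access by asynchronous hardware. FOCS 1986.

[19] C. Wang et al. A forward simulation-based hierarchy of linearizable concurrent objects. arXiv:2601.11646.

## A Proof of the Commutativity Lemma

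*Proof of Lemma 4.3.* We use timestamps in the manner of [18]. Replace each base object by a set whose primitives insert at most one element and return the previous contents. These primitives commute.

A *tag* is a pair in $\mathbb N\times\Pi$, ordered lexicographically. The set holds *heads* $(t,v)$ and *updates* $(t,g,\mathit{id})$. Here $t$ is a tag, $v$ is a state, $g$ is in the commuting family or is the identity, and $\mathit{id}$ is a unique identifier. Initially the set holds one head with the initial state.

The *top tag* is the largest tag of a head. The *value* of the set is obtained by taking the head with the top tag and applying all updates with that tag, in any order.

To simulate a primitive, a process $\pi$ reads the set, finds the top tag $t=(t_1,t_2)$, and makes an attempt.

* For a read or a commuting function $g$, it inserts $(t,g,\mathit{id})$. The attempt succeeds if $t$ is still the top tag of the returned set.
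* For a write or swap of $v$, it inserts $((t_1+1,\pi),v)$. The attempt succeeds if this tag exceeds the top tag of the returned set.

After a success, $\pi$ computes its response from the value of the returned set. After a failure, it starts again.

Heads have distinct tags, because a process sees its own earlier heads. An update is only given a tag that has already been the top tag. So a successful insertion changes the value exactly as the simulated primitive does, and a failed insertion changes neither the value nor the top tag.

Delete the preliminary reads and the failed insertions, and replace each successful insertion by its primitive. This yields a run of $\mathcal O$, and it preserves prefixes, invocations and returns. An attempt fails only if a successful insertion changed the top tag after the attempt's read. Hence an infinite run has an infinite image. ∎

## B Proof of the Connectivity Lemma

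We use a standard consequence of the Mayer–Vietoris sequence.

**Fact.** *Let $K=K_1\cup\dots\cup K_r$ be a union of $r\ge1$ subcomplexes. Suppose that every intersection of $t\ge1$ of them has $\tilde H_j=0$ for $j<k-t+1$. Then $\tilde H_j(K)=0$ for $j<k$.*

To see this, induct on $r$. Apply the hypothesis with $k$ to $K'=K_1\cup\dots\cup K_{r-1}$, and with $k-1$ to $K'\cap K_r=\bigcup_{i<r}(K_i\cap K_r)$. Then use the exact sequence $\tilde H_j(K')\oplus\tilde H_j(K_r)\to\tilde H_j(K)\to\tilde H_{j-1}(K'\cap K_r)$.

*Proof of Lemma 4.6.* The statement is vacuous for $k<0$, so assume $k\ge0$. Let $Y=[s,\Lambda]$. We induct on $L|\Pi|-|s|$, for all $k$ at once.

**Base case.** If some process of $G$ has $L$ events in $s$, then $Y$ is the largest element of $K_G(Y)$. The complex is a cone, so all its reduced homology vanishes.

**Induction step.** Otherwise, let $\Lambda_0$ be the set of live processes with fewer than $L$ events. It contains $\Lambda\cap G$, so it is nonempty. Put $Y_\pi=[s\pi,\Lambda]$ for $\pi\in\Lambda_0$. Every member of $K_G(Y)$ has more events than $Y$, so
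$$K_G(Y)=\bigcup_{\pi\in\Lambda_0}K_G(Y_\pi).$$
These sets are closed downward, so the same equality holds for their order complexes.

Let $B\subseteq\Lambda_0$ have $t\ge2$ elements, and let $b$ be a word that lists them. Put $Y_B=[sb,\Lambda\setminus B]$. The events of $b$ are unrecorded, so $Y_B$ does not depend on their order. Hence $Y_B\le Y_\pi$ for every $\pi\in B$.

Conversely, suppose that $Z\le Y_\pi$ for every $\pi\in B$. We show that $Z\le Y_B$. Let $e_\pi$ be the first event of $\pi$ after $s$. Since $Z\le Y_\pi$, every recorded event of $Z$ outside $s$, other than $e_\pi$, has $e_\pi$ in its past.

If $e_\pi$ were recorded, then $Z\le Y_\pi$ would make its past exactly the events of $s$. But its past would also contain $e_{\pi'}$ for any other $\pi'\in B$. So no $e_\pi$ is recorded. This means that each $\pi\in B$ is not live in $Z$ and has $e_\pi$ as its last event.

Write $Z=[su,\Lambda']$. Each $\pi\in B$ occurs exactly once in $u$, before every recorded event of $u$. Moving these letters to the front of $u$ therefore changes no recorded past. Thus $Z\le Y_B$, and we conclude that
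$$\bigcap_{\pi\in B}K_G(Y_\pi)=K_G(Y_B).$$

By induction, each $K_G(Y_\pi)$ has $\tilde H_j=0$ for $j<k$. In $Y_B$, the number of live processes of $G$ is at least $2k+1-t$. Since $t\ge2$, this is at least $2(k-t+1)+1$. By induction again, $K_G(Y_B)$ has $\tilde H_j=0$ for $j<k-t+1$. The Fact completes the proof. ∎
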